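# Piecewise Linear Regularization Paths of Optimal Complexity for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giesen, Jaggi and Laue showed that O(1/ε) constant pieces keep the duality gap of a parameterized convex semidefinite problem below ε along the whole parameter range. We prove that for smooth problems O(ε^{-2/3}) linear pieces give the same guarantee. The bound does not depend on the dimension and needs neither strong convexity nor any regularity of the exact solution path. More generally, a gradient with Hölder smoothness b ∈ [1,3] gives O(ε^{-1/2-1/(2b)}) pieces. Each of these rates is optimal, already for 2×2 matrices and even among paths with polynomial pieces of any fixed degree. For linear pieces, no further smoothness in the matrix variable lowers the exponent 2/3. The paths can be computed by bisection with any solver for fixed parameter values.

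## 1 Introduction

We ask how many simple pieces are needed to describe a certified approximate solution path of

$$\min_{X\in\mathcal S} f_t(X),\qquad \mathcal S=\{X\in\mathbb S^{n\times n}: X\succeq0,\ \operatorname{Tr}(X)=1\}. \tag{1}$$

Each $f_t$ is convex and continuously differentiable on the space $\mathbb S^{n\times n}$ of symmetric matrices. The parameter range is scaled to $[0,1]$.

**Motivation and Applications.** The main examples are the nuclear norm constrained problems

$$\min_Z f(Z)\quad\text{s.t.}\quad \|Z\|_*\le\rho,\qquad \rho\in[0,R], \tag{2}$$

which include matrix completion. The upper right blocks $X^{\rm ur}$ of the matrices in $\mathcal S$ fill the nuclear norm ball of radius $1/2$ [Jaggi and Sulovský, 2010]. Hence (2) is the case $f_t(X)=f(2Rt\,X^{\rm ur})$ of (1).

Giesen, Jaggi and Laue [2012, Theorem 6] assume that $\nabla f_t(X)$ is $L$-Lipschitz in $t$. They split the parameter range into $O(L/\varepsilon)$ intervals, on each of which a single matrix has duality gap at most $\varepsilon$. For constant pieces this order cannot be lowered. Interpolation is the natural way to go further, but the exact solutions can jump, change rank, and fail to be unique.

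**Contributions.** We determine the worst-case number of linear pieces for the same duality gap. If the gradient is also differentiable in $t$, with a Lipschitz derivative, the answer is as follows.

| Regularity of $f_t$ in $X$ | Giesen, Jaggi and Laue | This paper |
|---|---|---|
| Lipschitz gradient | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| Lipschitz Hessian | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3/4})$ |
| Lipschitz third derivative, or smoother | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2/3})$ |

Theorem 9 gives the upper bounds, covers all intermediate Hölder classes, and contains the earlier bound. It departs from the earlier setting by using linear pieces and by assuming more regularity in $t$ and in $X$. Theorem 10 gives the matching lower bounds. It also shows that each departure is necessary: without any one of the three, $\Omega(1/\varepsilon)$ pieces can be required.

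The main idea is to choose the two ends of a piece together. The left end solves (1). The right end solves (1) only over a small copy of $\mathcal S$ around the left end. This keeps the segment short enough for interpolation, while the gap with respect to all of $\mathcal S$ stays small.

**Related Work.** The $O(1/\varepsilon)$ bound first appeared for the simplex [Giesen, Jaggi and Laue, 2010]. For objectives that are concave in $t$, Giesen, Mueller, Laue and Swiercy [2012] proved that $\Theta(1/\sqrt\varepsilon)$ solutions approximate the optimal value. Our counting argument builds on their use of concavity. Mairal and Yu [2012] obtained the same order for the Lasso, and Ndiaye et al. [2019] treated uniformly convex and generalized self-concordant losses. These results bound the error in the objective, directly or through a separately chosen dual point. They do not bound the gap studied here, which measures the violation of the first-order condition at $X$ itself. Theorem 10(d) separates the two notions on a family that is affine in $t$.

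The closest result for a first-order criterion is by Liu and Grigas [2023]. They keep the gradient norm below $\varepsilon$ with $O(1/\sqrt\varepsilon)$ interpolated steps, for smooth unconstrained strongly convex problems. Dong, Grigas and Gupta [2025] obtain faster rates with polynomials when the problem is strongly convex and the exact path is smooth. We know of no earlier exponent below one for the gap of general smooth problems of the form (1).

Three of our tools come from other contexts. Minimization over a contracted domain is the basic step of the methods of Doikov and Nesterov [2020], and we use it in the manner of the variational principle of Ekeland [1974]. Lemma 6 is a variant of the inequality of Glaeser [1963] for nonnegative functions, and Nesterov [2021] controls third derivatives of convex functions in a similar way. Lemma 8 counts dyadic intervals in the style of Birman and Solomyak [1967].

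**Notation.** We write $A\bullet B=\operatorname{Tr}(A^TB)$. The nuclear norm is $\|\cdot\|_*$, and its dual, the spectral norm, is $\|\cdot\|_2$. The norm of a multilinear form, such as the $k$-th derivative $D^kf(X)$, is its largest value on arguments of nuclear norm one. The operators $\nabla$ and $D$ always act on the matrix variable.

## 2 The Duality Gap

We keep the quality measure of Giesen, Jaggi and Laue, also known as the Frank–Wolfe gap.

**Definition 1.** The *duality gap* of $X\in\mathcal S$ at $t$ is

$$g_t(X)=\max_{W\in\mathcal S}\nabla f_t(X)\bullet(X-W)=\lambda_{\max}(-\nabla f_t(X))+X\bullet\nabla f_t(X).$$

We call $X$ an *$\varepsilon$-approximation* at $t$ if $g_t(X)\le\varepsilon$.

The gap vanishes at minimizers. By convexity it is at least $f_t(X)-\min_{\mathcal S}f_t$. Errors in the gradient affect it through the inequality

$$|E\bullet(X-W)|\le2\|E\|_2\qquad(X,W\in\mathcal S). \tag{3}$$

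## 3 Approximating Solution Paths

**Definition 2.** The *path complexity* $N_d(\varepsilon)$ is the least number of intervals in a partition of $[0,1]$ with the following property. On each interval there is a matrix polynomial $X(t)$ of degree at most $d$ with $X(t)\in\mathcal S$ and $g_t(X(t))\le\varepsilon$ throughout the interval.

Thus $N_0$ is the complexity of Giesen, Jaggi and Laue. As in their work, a path may jump between intervals.

**Definition 3.** Let $b\in[1,3]$ and $k=\lceil b\rceil$. The family is *$b$-smooth* with constants $L>0$ and $M,H\ge0$ if for all $s,t\in[0,1]$:

- **(A1)** $\|\nabla f_t(X)-\nabla f_s(X)\|_2\le L|t-s|$ for $X\in\mathcal S$.
- **(A2)** $\|\partial_t\nabla f_t(X)-\partial_s\nabla f_s(Y)\|_2\le M(|t-s|+\|X-Y\|_*)$ for $X,Y\in\mathcal S$.
- **(A3)** $\|D^kf_t(X)-D^kf_t(Y)\|\le H\|X-Y\|_*^{\,b+1-k}$ for symmetric $X,Y$ of nuclear norm at most $2$.

Condition (A1) is the hypothesis of the earlier theorem, with the Frobenius norm relaxed to the spectral norm. The values $b=1,2,3$ give the three rows of the table. In particular, every family that is $C^4$ in $(t,X)$ is $3$-smooth.

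### 3.1 Stability of Approximate Segments

Fix a contraction factor $r\in(0,1]$ and an accuracy $\eta>0$.

**Definition 4.** A *step* on an interval $[s,s']$ of length $h$ is a pair $(X,Y)$ obtained as follows. The matrix $X$ is an $\eta$-approximation at $s$. The matrix $Y$ equals $(1-r)X+rZ$, where $Z$ is an $\eta$-approximation for

$$\min_{Z\in\mathcal S}\ f_{s'}\big((1-r)X+rZ\big). \tag{4}$$

Put
$$\alpha_0=f_s(Y)-f_s(X),\qquad \alpha_1=f_{s'}(X)-f_{s'}(Y),\qquad \Gamma=\alpha_0+\alpha_1.$$
The step is *accepted* if $\Gamma\le6\eta$ and $Mh^2\le\eta$.

We write $\Delta=Y-X$, $X_\theta=X+\theta\Delta$, $G_0=\nabla f_s(X)$ and $G_1=\nabla f_{s'}(Y)$. Since $\Delta=r(Z-X)$, we have $\|\Delta\|_*\le2r$. The first lemma bounds the loss caused by the contraction.

**Lemma 5.** *Every step satisfies*

$$\alpha_0\ge G_0\bullet\Delta\ge-\eta,\qquad \alpha_1\ge-G_1\bullet\Delta\ge-\eta. \tag{5}$$

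*An accepted step also satisfies $g_{s'}(Y)\le8\eta/r$.*

*Proof.* The first inequality of each chain is convexity, and $G_0\bullet\Delta\ge-g_s(X)\ge-\eta$. The objective in (4) has gradient $rG_1$ at $Z$, so
$$rG_1\bullet(Z-W)\le\eta\qquad\text{for all }W\in\mathcal S.$$
Taking $W=X$ gives $G_1\bullet\Delta\le\eta$, which completes (5).

For an accepted step, $\alpha_1=\Gamma-\alpha_0\le7\eta$. Since $r(Y-Z)=-(1-r)\Delta$, every $W\in\mathcal S$ satisfies
$$rG_1\bullet(Y-W)=-(1-r)G_1\bullet\Delta+rG_1\bullet(Z-W)\le(1-r)\alpha_1+\eta\le8\eta.\qquad\square$$

Next we bound how far the gradient is from being affine along a short segment. Taylor's theorem alone cannot give an order better than $r^2$. Convexity lets us reach $r^3$.

**Lemma 6.** *Let $f$ be convex and satisfy (A3). Let $X,Y\in\mathcal S$ with $\|Y-X\|_*\le2r$, let $\theta\in[0,1]$, and define*
$$J(W)=(1-\theta)f(X+W)+\theta f(Y+W)-f(X_\theta+W).$$
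*Then $\|\nabla J(0)\|_2\le J(0)/r+Hr^b$.*

*Proof.* By convexity, $J\ge0$. Choose a symmetric $U$ with $\|U\|_*=1$ and $\nabla J(0)\bullet U=\|\nabla J(0)\|_2$. With $\chi_W(\sigma)=\nabla f(X_\sigma+W)\bullet U$ we have
$$\nabla J(W)\bullet U=(1-\theta)\chi_W(0)+\theta\chi_W(1)-\chi_W(\theta).$$

If $b=1$, the value at $W=0$ is at most $2\theta(1-\theta)H\cdot2r\le Hr$.

If $1<b\le2$, the mean value theorem writes this value as $\theta(1-\theta)(\chi_0'(\sigma_1)-\chi_0'(\sigma_0))$ for some $\sigma_0,\sigma_1\in[0,1]$. This is at most $\frac14H(2r)^b\le Hr^b$.

Let $2<b\le3$ and $\|W\|_*\le r$. The second derivative of $\chi_W-\chi_0$ is
$$\big(D^3f(X_\sigma+W)-D^3f(X_\sigma)\big)[\Delta,\Delta,U],$$
which is at most $4Hr^b$ in absolute value. The error of linear interpolation on $[0,1]$ is at most one eighth of such a bound. Hence $|(\nabla J(W)-\nabla J(0))\bullet U|\le Hr^b/2$. Integrating from $0$ to $-rU$ gives
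$$0\le J(-rU)\le J(0)-r\|\nabla J(0)\|_2+rHr^b/2.\qquad\square$$

The two lemmas together certify a whole segment.

**Lemma 7.** *Let the family be $b$-smooth, and suppose that $\delta=\eta/r$ satisfies $Hr^b\le\delta$ and $Mr^3\le\delta$. Then every accepted step satisfies*
$$g_{s+\theta h}(X_\theta)\le17\delta\qquad\text{for all }\theta\in[0,1].$$

*Proof.* By (5), the numbers $B_0=\alpha_0-G_0\bullet\Delta$ and $B_1=\alpha_1+G_1\bullet\Delta$ are nonnegative. Their sum is $\Gamma-(G_0-G_1)\bullet\Delta$. Therefore

$$(G_0-G_1)\bullet\Delta\le6\eta,\qquad B_0+B_1\le8\eta. \tag{6}$$

Consider first the interpolated gradient $\bar G=(1-\theta)G_0+\theta G_1$. For $W\in\mathcal S$, Lemma 5, (6) and $\eta\le\delta$ give

$$\begin{aligned}\bar G\bullet(X_\theta-W)&=(1-\theta)G_0\bullet(X-W)+\theta G_1\bullet(Y-W)+\theta(1-\theta)(G_0-G_1)\bullet\Delta\\&\le8\delta+\tfrac32\delta.\end{aligned} \tag{7}$$

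It remains to compare $\bar G$ with the true gradient at $t=s+\theta h$. Let $J_0$ and $J_1$ be the functions of Lemma 6 for $f_s$ and $f_{s'}$. Expanding shows that $\nabla f_t(X_\theta)-\bar G=E_1-E_2-E_3$, where

$$\begin{aligned}E_1&=\nabla f_t(X_\theta)-(1-\theta)\nabla f_s(X_\theta)-\theta\nabla f_{s'}(X_\theta),\\
E_2&=(1-\theta)\nabla J_0(0)+\theta\nabla J_1(0),\\
E_3&=\theta(1-\theta)\big[(\nabla f_{s'}-\nabla f_s)(Y)-(\nabla f_{s'}-\nabla f_s)(X)\big].\end{aligned}$$

By (A2),
$$\|E_1\|_2\le\frac{Mh^2}8\le\frac\delta8,\qquad \|E_3\|_2\le\frac{Mhr}2=\frac12\sqrt{Mh^2\cdot Mr^2}\le\frac12\sqrt{\delta Mr^3}\le\frac\delta2.$$

Bounding $f_s(X_\theta)$ from below by the tangent at $X$ gives $J_0(0)\le\theta B_0$. The tangent of $f_{s'}$ at $Y$ likewise gives $J_1(0)\le(1-\theta)B_1$. By Lemma 6 and (6),
$$\|E_2\|_2\le\frac{B_0+B_1}{4r}+Hr^b\le3\delta.$$

Now (3) and (7) yield $g_t(X_\theta)\le\frac{19}2\delta+2(\frac18+3+\frac12)\delta<17\delta$. □

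We will bisect intervals until their steps are accepted. The next lemma counts the bisections.

**Lemma 8.** *Let $w:[-1,2]\to\mathbb R$ be convex, with all slopes in an interval of length $V$. For a dyadic interval $I=[s,s+h]\subseteq[0,1]$ put*
$$\kappa(I)=\big(w(s+2h)-w(s+h)\big)-\big(w(s)-w(s-h)\big).$$
*At most $4\sqrt{2V/\eta}$ dyadic intervals, of all lengths together, have $\kappa(I)>\eta$.*

*Proof.* Fix $h=2^{-i}$, and put $m=2^i$ and $D_j=w((j+1)h)-w(jh)$. The $m$ intervals of length $h$ have $\kappa=D_{j+1}-D_{j-1}\ge0$. These values sum to
$$(D_m-D_0)+(D_{m-1}-D_{-1})\le2Vh.$$
With $\Lambda=2V/\eta$, at most $\min\{2^i,\Lambda2^{-i}\}$ of them exceed $\eta$. Splitting the sum over $i$ at $2^i=\sqrt\Lambda$ leaves two geometric series, each at most $2\sqrt\Lambda$. □

We can now prove the main result.

**Theorem 9.** *Under (A1) alone, $N_1(\varepsilon)\le N_0(\varepsilon)\le\lceil L/\varepsilon\rceil$. If the family is $b$-smooth, then for every $n$ and every $\varepsilon>0$,*

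$$N_1(\varepsilon)\le1+81\sqrt{\frac{L+M}{r\,\varepsilon}},\qquad r=\min\Big\{1,\Big(\frac{\varepsilon}{17H}\Big)^{1/b},\Big(\frac{\varepsilon}{17M}\Big)^{1/3}\Big\}, \tag{8}$$

*where terms with a zero denominator are omitted. In particular,*
$$N_1(\varepsilon)=O\big(\varepsilon^{-\frac12-\frac1{2b}}\big).$$

*Proof.* For the first claim, use intervals of length at most $\varepsilon/L$, take a minimizer at each midpoint, and apply (3).

For (8), put $\delta=\varepsilon/17$ and $\eta=r\delta$. Starting with $[0,1]$, take any step on the current interval, and bisect the interval if the step is not accepted. By Lemma 7, each accepted step is a linear piece with gap at most $\varepsilon$. The piece is feasible because $\mathcal S$ is convex. It remains to count the rejected intervals.

Subtract from each $f_t$ its value at one fixed point of $\mathcal S$. This changes neither the gradients nor $\Gamma$. By (A1), (A2) and (3), for every $W\in\mathcal S$ the function $t\mapsto f_t(W)$ is now $2L$-Lipschitz and has a $2M$-Lipschitz derivative. Extend it to $[-1,2]$ by its tangents at $0$ and $1$, which preserves both properties. Define
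$$F_W(t)=2Mt^2-f_t(W),\qquad w(t)=\max_{W\in\mathcal S}F_W(t).$$

Each $F_W(t)-Mt^2$ is convex, and hence so is $w(t)-Mt^2$. It follows that $F_W$ and $w$ are convex, and that $\kappa(I)\ge4Mh^2$. Since $w(t)-2Mt^2$ is $2L$-Lipschitz, Lemma 8 applies with $V=4L+12M$.

We claim that every step $(X,Y)$ on a dyadic interval $I=[s,s']$ with $\kappa=\kappa(I)\le\eta$ is accepted. The condition $Mh^2\le\eta$ holds by the above. Write
$$D_-=w(s)-w(s-h),\qquad D_+=w(s'+h)-w(s'),$$
so that $\kappa=D_+-D_-$. We have $F_X\le w$ everywhere and $F_X(s)\ge w(s)-\eta$. Convexity of $F_X$ gives

$$F_X(s')-F_X(s)\ge F_X(s)-F_X(s-h)\ge D_--\eta. \tag{9}$$

Since $w(s')-w(s)\le D_+$, this implies $F_X(s')\ge w(s')-\kappa-2\eta$. As $\alpha_1\ge-\eta$ by (5), we get $F_Y(s')\ge w(s')-\kappa-3\eta$. Convexity of $F_Y$ now gives

$$F_Y(s')-F_Y(s)\le F_Y(s'+h)-F_Y(s')\le D_++\kappa+3\eta. \tag{10}$$

The left side of (10) minus the left side of (9) equals $\Gamma$. Thus $\Gamma\le2\kappa+4\eta\le6\eta$, which proves the claim.

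By Lemma 8, the number of rejected intervals is at most
$$4\sqrt{24(L+M)/\eta}\le81\sqrt{(L+M)/(r\varepsilon)}.$$
So the process stops, and each rejection adds one interval to the partition. □

The proof uses only that $\mathcal S$ is a compact convex subset of the unit ball of a norm. The theorem therefore holds for all such sets in finite dimension, for instance for the simplex with the $\ell_1$-norm.

### 3.2 Optimality

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge1$, all $b\in[1,3]$, and all sufficiently small $\varepsilon$ (depending on $d$).*

*(a) Some $b$-smooth family with $n=2$ and $L,M,H\le C$ has*
$$N_d(\varepsilon)\ge\frac cd\,\varepsilon^{-\frac12-\frac1{2b}}.$$
*If $n$ may depend on $\varepsilon$, the family can be taken of the form $f(X)+t\,B\bullet X$.*

*(b) Some family of convex quadratics with $n=2$, $L,M\le C$ and Hessians of norm at most $C$ has $N_1(\varepsilon)\ge c\,\varepsilon^{-2/3}$.*

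*(c) Some family of linear functions satisfying (A1) with $L=1$ has $N_d(\varepsilon)\ge c/(d\varepsilon)$.*

*(d) One fixed family of convex quadratics, affine in $t$, has $N_0(\varepsilon)\ge c/\varepsilon$.*

*Proof.* Let $u=u(X)=\sum_j(-1)^jX_{jj}$, and note that $|u(X)|\le\|X\|_*$. Parts (a), (c) and (d) use families
$$f_t(X)=\Phi(u(X))+\sum_jc_j(t)X_{jj}$$
with convex $\Phi$. Let $c_+$ and $c_-$ be the smallest $c_j(t)$ over even and odd $j$, respectively. Put
$$\beta(t)=\tfrac12(c_--c_+),\qquad \bar c=\tfrac12(c_-+c_+),\qquad e=\Phi'(u)-\beta(t).$$
For $n=2$, any function $\beta$ is obtained from $c_1=\beta$ and $c_2=-\beta$.

The gradient is diagonal. Its $j$-th entry is at least $\bar c+(-1)^je$, with equality for some $j$ of each parity. Hence

$$g_t(X)\ge|e|+ue. \tag{11}$$

Suppose that $\beta(t)=\Phi'(u^*)$ with $|u^*|\le\frac12$. Then $(u-u^*)e\ge0$, and so

$$g_t(X)\ge\tfrac12|\Phi'(u)-\Phi'(u^*)|. \tag{12}$$

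*Part (a).* Put $\nu=(16\varepsilon)^{1/b}$, $\mu=\nu^{b-1}\le1$, and
$$\Phi(u)=\tfrac\mu2\big(u^2-\nu^2\cos(u/\nu)\big).$$
Then $\mu/2\le\Phi''\le3\mu/2$, which gives convexity and, for $b=1$, condition (A3). For $b>1$, the derivative $\Phi^{(k)}$ is a constant plus $\pm\frac12\mu\nu^{2-k}$ times the sine or cosine of $u/\nu$. Sine and cosine are Hölder continuous with constant $2$ for every exponent in $(0,1]$. So (A3) holds with $H=\mu\nu^{1-b}=1$.

Call a closed parameter interval a *sweep* if $\beta$ is affine on it and takes all values in $[-\mu/4,\mu/4]$ there. At least $\lfloor1/(4\pi\nu)\rfloor$ of the points $u_i=(i+\frac12)\pi\nu$, $i\in\mathbb Z$, lie in $[-\frac18,\frac18]$. For $\nu\le\frac14$, each sweep contains corresponding parameters $s_i$, in monotone order, with
$$\beta(s_i)=\Phi'(u_i)=\mu\big(u_i+(-1)^i\nu/2\big).$$

By (12), every $\varepsilon$-approximation $X$ at $s_i$ satisfies $|u(X)-u_i|\le4\varepsilon/\mu=\nu/4$. Consequently $\beta(s_i)/\mu-u(X)$ is nonzero and has sign $(-1)^i$. On the intersection of a piece with the sweep, $\beta(t)/\mu-u(X(t))$ is a polynomial of degree at most $d$. The piece therefore contains at most $d+1$ of the $s_i$. All but two of the pieces that meet a sweep lie in its interior. Thus $P$ sweeps with disjoint interiors force
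$$N_d(\varepsilon)\ge P\left(\frac{\lfloor1/(4\pi\nu)\rfloor}{d+1}-2\right).$$

Since $\nu\sqrt\mu=(16\varepsilon)^{1/2+1/(2b)}$, it suffices to arrange $P\ge1/(4\sqrt\mu)$ with bounded $L$ and $M$.

For $n=2$, fix a smooth $2$-periodic function $\psi$ with $\psi(x)=(2x-1)/4$ on $[0,1]$, and take

$$\beta(t)=\mu\,\psi(t/\sqrt\mu). \tag{13}$$

Both $\beta'$ and $\beta''$ are bounded by absolute constants. The intervals $[2j\sqrt\mu,(2j+1)\sqrt\mu]$ are sweeps, and at least $1/(4\sqrt\mu)$ of them lie in $[0,1]$.

For a family that is affine in $t$, let $m=\lfloor1/\sqrt\mu\rfloor$, $n=m+1$, $\tau_j=(j-1)/m$, and
$$c_j(t)=\tau_j^2-2t\tau_j=(t-\tau_j)^2-t^2.$$
Here $L=2$ and $M=0$. On $[\tau_j,\tau_{j+1}]$ the two minima $c_\pm$ are attained at the indices $j$ and $j+1$. So $\beta$ is affine there and runs between the values $\pm1/(2m^2)$. As $1/m^2\ge\mu$, this gives $m$ sweeps.

*Part (b).* Let $n=2$ and $v=2X_{12}$. The coordinates $x=(u,v)$ map $\mathcal S$ onto the unit disc. Take $\mu=\varepsilon^{2/3}$, the function $\beta$ from (13), and
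$$f_t=\tfrac12(v-tu)^2+\tfrac\mu2u^2-\beta(t)u.$$
The Hessians and the constants $L,M$ are bounded by an absolute constant. The gradient in $x$ is
$$p=\big(\mu u-\beta-t(v-tu),\ v-tu\big),$$
and $g_t=|p|+p\cdot x$, where $|p|$ is the Euclidean length.

On the sweeps listed after (13), the gradient vanishes at $x^*=(\beta/\mu,t\beta/\mu)$, and $|x^*|\le\frac12$. Convexity gives $p\cdot x\ge p\cdot x^*$, so $g_t\ge|p|/2$. Every $\varepsilon$-approximation therefore satisfies
$$|v-tu|\le2\varepsilon,\qquad |u-\beta/\mu|\le4\varepsilon/\mu.$$

Suppose that a linear piece, on which $u$ has slope $a$, meets a sweep in an interval of length $h>0$. There $v-tu$ is a polynomial in $t$ with quadratic coefficient $-a$, so the supremum of its absolute value is at least $|a|h^2/8$. Hence $|a|h\le16\varepsilon/h$. Since $\beta/\mu$ has slope $1/(2\sqrt\mu)$, the second inequality gives
$$\frac h{2\sqrt\mu}\le\frac{16\varepsilon}h+\frac{8\varepsilon}\mu.$$
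With $\varepsilon=\mu^{3/2}$ this reads $(h/\mu)^2\le32+16h/\mu$, so $h\le18\mu$. Counting as before,
$$N_1(\varepsilon)\ge\frac1{4\sqrt\mu}\Big(\frac1{18\sqrt\mu}-2\Big)=\Omega(\varepsilon^{-2/3}).$$

*Part (c).* Take $n=2$, $\Phi=0$ and $\beta(t)=2\varepsilon\sin(t/(2\varepsilon))$. By (11), wherever $|\beta|=2\varepsilon$ an $\varepsilon$-approximation has $u\beta>0$. This forces $\Omega(1/\varepsilon)$ alternating signs of $u$, and one piece accounts for at most $d+1$ of them.

*Part (d).* Take $n=2$, $\Phi(u)=u^2/2$ and $\beta(t)=t/2$. By (12), an $\varepsilon$-approximation has $|u-t/2|\le2\varepsilon$. A constant piece thus has length at most $8\varepsilon$. □

### 3.3 An Algorithm for Piecewise Linear Paths

The proof of Theorem 9 gives the following procedure. Apart from the interval length, its test involves only four function values.

**Algorithm 1** Piecewise Linear Solution Path

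```
Input:  family f_t, accuracy ε, constants b, M, H
Set r as in (8), η := rε/17, and the work list to {[0,1]}.
while the list is not empty:
    Remove an interval [s,s'].
    Compute an η-approximation X at s.
    Compute an η-approximation Z for (4); set Y := (1−r)X + rZ.
    if Γ ≤ 6η and M(s'−s)² ≤ η:
        output the piece t ↦ X + (t−s)/(s'−s) · (Y−X)
    else:
        add both halves of [s,s'] to the list
```

**Choice of Optimizer.** Problem (4) is again of the form (1), so one solver handles both computations. A path with $N$ pieces takes fewer than $4N$ solver calls. These calls have accuracy $r\varepsilon/17$, which is finer than the accuracy needed for constant pieces. If the cost of the solver is polylogarithmic in the inverse accuracy, the saving in pieces carries over to the running time. If it is $O(1/\eta)$, as for the method of Hazan [2008], then $b=3$ gives a total of $O(\varepsilon^{-2})$. That is the order obtained by Giesen, Jaggi and Laue, and the gain then lies in the size of the path.

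## 4 Applications

### 4.1 Nuclear Norm and Weighted Nuclear Norm

For every convex $C^4$ loss $f$, the family $f(2Rt\,X^{\rm ur})$ is $3$-smooth. Theorem 9 thus gives a path with $O(\varepsilon^{-2/3})$ pieces, linear in $X$, for Problem (2). A $C^3$ loss gives $O(\varepsilon^{-3/4})$ pieces. The same bounds hold for a weighted constraint $\|P_1ZP_2\|_*\le\rho$ with positive diagonal $P_1,P_2$, since the substitution $\bar Z=P_1ZP_2$ preserves convexity and smoothness.

### 4.2 Matrix Completion

The usual completion losses avoid the worst case of Theorem 10. Let $f(Z)=\sum_{(i,j)\in\Omega}\ell_{ij}(Z_{ij})$ with convex $C^3$ functions that satisfy $|\ell_{ij}'''|\le Q\ell_{ij}''$. The squared loss has $Q=0$ and the logistic loss has $Q=1$. In the variable $Z=2\rho X^{\rm ur}$, the gap of Definition 1 is
$$\rho\|\nabla f(Z)\|_2+\nabla f(Z)\bullet Z.$$
For such losses no contraction is needed. Interpolation attains for this gap the order that Ndiaye et al. [2019] obtain for their certificate.

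**Proposition 11.** *Put $\eta=\varepsilon/(2+3QR)$ and $\sigma_*=\|\nabla f(0)\|_2$. Problem (2) has a continuous piecewise linear path $Z(\rho)$ with gap at most $\varepsilon$ and at most $1+4\sqrt{2R\sigma_*/\eta}$ pieces. It can be computed from one $\eta$-approximation per vertex.*

*Proof.* Let $Z_0,Z_1$ be $\eta$-approximations at $\rho_0$ and $\rho_1=\rho_0+h$. Put $G_i=\nabla f(Z_i)$ and $\sigma_i=\|G_i\|_2$. Starting with $[0,R]$, accept an interval if $h(\sigma_0-\sigma_1)\le3\eta$, and bisect it otherwise.

Consider an accepted interval. We have $G_i\bullet Z_i\le\eta-\rho_i\sigma_i$ and $-G_i\bullet Z_j\le\rho_j\sigma_i$. Hence
$$0\le D:=(G_1-G_0)\bullet(Z_1-Z_0)\le2\eta+h(\sigma_0-\sigma_1)\le5\eta.$$
Let the subscript $\theta$ denote linear interpolation. Then $Z_\theta$ is feasible at $\rho_\theta$, and
$$\rho_\theta\|G_\theta\|_2+G_\theta\bullet Z_\theta\le\rho_\theta\sigma_\theta+G_\theta\bullet Z_\theta\le\eta+\theta(1-\theta)\big(h(\sigma_0-\sigma_1)-D\big)\le2\eta.$$

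For a single entry moving from $z_0$ to $z_1$, the interpolation error of $\ell'$ is at most
$$\tfrac14(z_1-z_0)^2\int_0^1|\ell'''(z_\tau)|\,d\tau\le\tfrac Q4\big(\ell'(z_1)-\ell'(z_0)\big)(z_1-z_0).$$
Summing over the entries gives $\|\nabla f(Z_\theta)-G_\theta\|_2\le QD/4$. The gap is therefore at most $2\eta+2R\cdot\frac54Q\eta\le\varepsilon$.

To count the bisections, let $v(\rho)$ be the optimal value of (2) for $\rho\ge0$. It is convex with slopes in $[-\sigma_*,0]$. Extend it to $\rho<0$ with slope $-\sigma_*$. Minimizing the tangent of $f$ at $Z_i$ over the ball of radius $\rho\ge0$ gives
$$v(\rho)\ge v(\rho_i)-\eta+(\rho_i-\rho)\sigma_i.$$
If $\rho_i=0$, then $\sigma_i=\sigma_*$ and the inequality also holds for $\rho<0$. Apply it with $i=0$, $\rho=\rho_0-h$ and with $i=1$, $\rho=\rho_1+h$. Adding the results gives $h(\sigma_0-\sigma_1)\le\kappa+2\eta$, with $\kappa$ as in Lemma 8 for $w(t)=v(Rt)$. Every rejected interval thus has $\kappa>\eta$, and Lemma 8 applies with $V=R\sigma_*$. □

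For the squared loss the solver accuracy is just $\varepsilon/2$. With Hazan's method, the bound on the total number of iterations drops from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$.

## 5 Conclusions

Linear pieces lower the worst-case complexity of gap-certified solution paths for smooth convex semidefinite problems from $\Theta(1/\varepsilon)$ to $\Theta(\varepsilon^{-2/3})$. For $b$-smooth families the exact exponent is $\frac12+\frac1{2b}$, and pieces of higher degree do not change it. We leave two questions open: whether higher degree helps when more than four derivatives are bounded, and what the general rate is when the path must be continuous.
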